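# A sharp square-root contrast bound for an economical two-level overlapping Schwarz preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Wang, Shu and Peng proposed a two-level overlapping Schwarz (TL-OS) preconditioner whose coarse basis is computed from sparse Dirichlet problems, without the usual penalty term, on patches of $k$ layers of subdomains. They found it more stable under coefficient jumps than the penalized method, and announced a condition number estimate without proof. We study its worst-case dependence on the contrast $\eta$ for linear elements on uniform meshes with $n^d$ subdomains, $d=2,3$. For even $n$ and eigenvalue thresholds above an absolute constant, we construct a coefficient for which the condition number is at least $ck^{-d-2}\sqrt\eta$, where $c$ depends only on $H/h$. This holds for every $1\le k\le n-2$, that is, whenever the basis is not the global one. With minimal overlap, the coefficient equals 1 outside six mesh cells. Conversely, on a fixed mesh the condition number is $O(\sqrt\eta)$ under a cut-off assumption, which holds when the highly conducting inclusions fit into the patches. It is $O(1)$ if the coefficient is also two-valued. On a fixed mesh and under the same assumption, a sparse penalty term gives a bound independent of the contrast.

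**Key words.** two-level overlapping Schwarz method, generalized eigenproblem, oversampling, high contrast, lower bound

## 1. Introduction

Elliptic problems with strongly varying coefficients lead to ill-conditioned linear systems, and TL-OS methods [2] solve them efficiently only if the coarse space is adapted to the coefficient. One approach multiplies local eigenfunctions by a partition of unity, as in [3]. Another uses eigenfunctions on nonoverlapping subdomains as constraints in an energy minimization [4], and was brought to Schwarz methods in [5, 6].

In the second approach the ideal coarse basis is global. It is replaced by solutions of penalized problems on patches of $k$ layers of subdomains. For the resulting preconditioner $B_{k,\bar\psi}^{-1}$, the estimate in [1, Theorem 2.13], which builds on [6], reads

$$\kappa(B_{k,\bar\psi}^{-1}A_h)\lesssim \Lambda+\Lambda^2(2k+1)^dE^{1-k/2}(1+C_p).\tag{1.1}$$

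Here $\Lambda$ is the eigenvalue threshold, $E=E(\Lambda)>1$, and $C_p$ is a Friedrichs constant that can be proportional to the contrast $\eta$. Thus logarithmically many layers suffice.

The recent analysis [7] likewise contains the contrast times an exponentially decaying factor. Contrast-independent decay rates for related bases were obtained under structural assumptions in [8, 9]. The lower bound of [10] concerns the Galerkin error at fixed contrast, rather than preconditioning.

The penalty term makes the patch matrices block dense. Lu, Wang, Shu and Peng [1] observed that dropping it leaves the global coarse space unchanged, and introduced a cheaper preconditioner $B_{k,\psi}^{-1}$ based on unpenalized patch problems. They found it the more stable of the two in a comparison on two-valued coefficients, and indicated that it admits a similar analysis [1, Remark 2.15]. We know of no published analysis of its dependence on the contrast.

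We prove the following for linear elements on uniform meshes, with $n^d$ subdomains and overlap less than half a subdomain.

* **Lower bound.** Let $n$ be even and let $\Lambda$ exceed an absolute constant. One small inclusion forces $\kappa(B_{k,\psi}^{-1}A_h)\ge ck^{-d-2}\sqrt\eta$ for all $1\le k\le n-2$, with $c$ depending only on $H/h$. For $k<n/2$ the worst case is at least $c\sqrt{\eta/k^d}$. In particular, no estimate of the form (1.1) holds for $B_{k,\psi}^{-1}$.
* **Matching upper bound.** On a fixed mesh, under a cut-off assumption that the example satisfies, the condition number is $O(\sqrt\eta)$. It is $O(1)$ for two-valued coefficients satisfying the assumption, so tests with such coefficients cannot reveal the effect.
* **A sparse remedy.** In the same setting, penalizing with a weighted mass matrix gives a contrast-independent bound. So does the original penalty, if the local spectra have a gap at the threshold.

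The upper bounds allow floating inclusions, for which (1.1) gives only $O(\eta)$ at fixed $k$. Their constants depend on the mesh, so sharpness refers to the contrast only.

The inclusion consists of two highly conducting strips joined by a moderately conducting bridge. To separate the strips, the global basis takes a large multiple of the difference of two nearly equal functions. Once these are computed on different patches, they no longer cancel near the patch boundaries.

Section 2 defines the preconditioners. Section 3 proves the lower bound, and section 4 proves the upper bounds.

## 2. Second order elliptic problem and economical TL-OS preconditioners

### 2.1. Three economical preconditioners

Let $d\in\{2,3\}$, and let $n\ge2$, $k\ge1$, $l\ge1$ and $m>2l$ be integers. Dilation scales all the forms below by the same factor, so we take $h=1$, $H=m$ and $\Omega=(0,nm)^d$. Each unit cube of the grid, called a *cell*, is split into $d!$ simplices around its diagonal in the direction $(1,\dots,1)$. Let $V_h\subset H_0^1(\Omega)$ be the linear finite element space, and

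$$a(u,v)=\int_\Omega\rho\,\nabla u\cdot\nabla v .$$

The coefficient has a constant value $\rho_\tau$ on each simplex $\tau$, with $\min\rho=1$ and $\max\rho=\eta$.

Divide $\Omega$ into $n^d$ open cubes $\Omega_i$ of side $m$. The overlapping subdomain $\Omega_i'$ and the patch $U_i$ consist of the points of $\Omega$ whose $\ell^\infty$ distance from $\Omega_i$ is less than $l$ and $km$, respectively. Let $V_h(\Omega_i')$ and $V_k^{(i)}$ be the subspaces of $V_h$ vanishing outside these sets, and let $V_h(\bar\Omega_i)=V_h|_{\bar\Omega_i}$.

For a node $x$, put $\mathcal N_x=\{j:\operatorname{dist}_\infty(x,\Omega_j)<l\}$. As in [1], $\theta_j$ is piecewise linear, with nodal value $1/|\mathcal N_x|$ if $j\in\mathcal N_x$ and 0 otherwise. Define

$$\omega=\sum_j|\nabla\theta_j|^2,\qquad a_i(u,v)=\int_{\Omega_i}\rho\,\nabla u\cdot\nabla v,\qquad s_i(u,v)=\int_{\Omega_i}\rho\,\omega\,uv,$$

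and put $s=\sum_is_i$, $\hat a_i=a_i+s_i$ and $\hat a=a+s$. The associated seminorms are written $|\cdot|_a$, $\|\cdot\|_{s_i}$, and so on.

Call a cell *active* if it lies in the $l$-th layer of cells on either side of a hyperplane separating subdomains. On a simplex, each partial derivative is the difference along one axis-parallel edge. The nodal values of $\theta_j$ are products of factors $0,\frac12,1$, and so

$$2^{-d}\le\omega\le d/2\ \text{ on active cells},\qquad \omega=0\ \text{ on the other cells}.\tag{2.1}$$

In particular $\hat a_i$ is positive definite. The eigenproblem

$$s_i(\phi,w)=\lambda\,a_i(\phi,w)\qquad\forall w\in V_h(\bar\Omega_i)$$

therefore has a basis of eigenfunctions with $\lambda\in[0,\infty]$, where $\lambda=\infty$ corresponds to the kernel of $a_i$. Given $\Lambda>1$, let $V_{aux}^{(i)}$ be spanned by those with $\lambda\ge\Lambda$. The spectral projection $\pi_i$ onto this space is orthogonal for both forms, and

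$$|\phi|_{a_i}^2\le\Lambda^{-1}\|\phi\|_{s_i}^2\quad(\phi\in V_{aux}^{(i)}),\qquad \|v-\pi_iv\|_{s_i}^2\le\Lambda|v|_{a_i}^2 .\tag{2.2}$$

We consider the three forms

$$b_\psi=a,\qquad b_{\bar\psi}=a+\sum_js_j(\pi_j\,\cdot\,,\pi_j\,\cdot\,),\qquad b_{\hat\psi}=a+s .$$

For $\zeta\in\{\psi,\bar\psi,\hat\psi\}$ and $\phi\in V_{aux}^{(i)}$, define $\zeta_i[\phi]\in V_k^{(i)}$ by

$$b_\zeta(\zeta_i[\phi],v)=s_i(\phi,v)\qquad\forall v\in V_k^{(i)} .$$

These functions span the coarse space $V_0^{k,\zeta}$. The preconditioned operator $B_{k,\zeta}^{-1}A_h$ is the sum of the $a$-orthogonal projections onto $V_0^{k,\zeta}$ and the spaces $V_h(\Omega_j')$. We denote its condition number by $\kappa_\zeta$.

The choices $\psi$ and $\bar\psi$ are the two economical preconditioners of [1]. The third choice, like the first, has sparse patch matrices. For $k\ge n-1$ every patch equals $\Omega$, and $\kappa_\psi$ is bounded in terms of $\Lambda$ alone [1, Theorem 2.6].

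### 2.2. Basic estimates

On this mesh,

$$a(u,v)=\sum_{xx'}c_{xx'}\,(u(x)-u(x'))(v(x)-v(x')),\qquad c_{xx'}=\frac1{d!}\sum_{\tau\supset xx'}\rho_\tau,\tag{2.3}$$

where $xx'$ runs over the axis-parallel edges. Hence the discrete maximum principle holds. For $\rho\equiv1$ we obtain the standard $(2d+1)$-point stencil.

For a set $Y$ of interior nodes, $\mathbf 1_Y\in V_h$ has the value 1 on $Y$ and 0 at the other nodes. A function $u$ is *harmonic at* $x$ if $a(u,\mathbf 1_{\{x\}})=0$.

Let $Q_i$ be the $a$-orthogonal projection onto $V_k^{(i)}$. Then $w-Q_iw$ is harmonic at the nodes of $U_i$, so

$$0\le w\le1\quad\Longrightarrow\quad 0\le w-Q_iw\le1\ \text{ and }\ |Q_iw|\le1 .\tag{2.4}$$

The definition of $\psi_i[\phi]$ gives

$$a(\psi_i[\phi],w)=s_i(\phi,Q_iw)\qquad\forall w\in V_h.\tag{2.5}$$

Finally, let $\|u\|_\zeta^2$ be the minimum of $|u_0|_a^2+\sum_j|u_j|_a^2$ over all decompositions $u=u_0+\sum_ju_j$ with $u_0\in V_0^{k,\zeta}$ and $u_j\in V_h(\Omega_j')$.

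**Lemma 2.1.** *We have*

$$\max_{u\ne0}\frac{\|u\|_\zeta^2}{|u|_a^2}\le\kappa_\zeta\le(2^d+1)\max_{u\neq0}\frac{\|u\|_\zeta^2}{|u|_a^2},\tag{2.6}$$

*and, with an absolute constant $C$,*

$$\|u\|_\zeta^2\le|v|_a^2+C\|u-v\|_{\hat a}^2\qquad\forall v\in V_0^{k,\zeta}.\tag{2.7}$$

*Proof.* The maximum in (2.6) is the reciprocal of the smallest eigenvalue [2, Chapter 2]. The largest eigenvalue lies in $[1,2^d+1]$, because the $\Omega_j'$ fall into $2^d$ families of disjoint sets.

For (2.7), put $w=u-v$ and let $u_j$ interpolate $\theta_jw$. On an axis-parallel edge $xx'$ of $\tau$,

$$u_j(x)-u_j(x')=\theta_j(x)\,(w(x)-w(x'))+w(x')\,(\theta_j(x)-\theta_j(x')).$$

Square this, sum over $j$, and use $w(x')^2\le C\int_\tau w^2$. ∎

## 3. Lower bound for the first economical preconditioner

In this section $c$ and $C$ are positive constants depending only on $m$.

### 3.1. A three-valued inclusion

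Let $n$ be even, and choose an integer $p$ and a number $\sigma$ with

$$p\ge1,\qquad p+k\le n-1,\qquad\sqrt\eta\le\sigma\le\eta.\tag{3.1}$$

We use the coordinates $y_1=x_1-pm$ and $y_r=x_r-nm/2$ for $r\ge2$. Put $F=[-l,l]$ if $d=2$, and $F=[-l,l]\times[1,2]$ if $d=3$. Let $D$ be the union of

$$D_-=[-1,0]\times F,\qquad D_0=[0,1]\times F,\qquad D_+=[1,2]\times F,$$

and set

$$\rho=\eta\ \text{ on }D_-\cup D_+,\qquad\rho=\sigma\ \text{ on }D_0,\qquad\rho=1\ \text{ elsewhere}.\tag{3.2}$$

The inclusion $D$ consists of $6l$ cells and meets four subdomains. Let $I_-$ index the two in $\{y_1<0\}$, and $I_+$ the two in $\{y_1>0\}$. All four patches contain $D$.

We first show that the energy of a coarse function controls its sources. Testing with bubble functions for this purpose follows [4, Lemma 2].

**Lemma 3.1.** *There is an absolute constant $\Lambda_0>1$ such that, for $\Lambda\ge\Lambda_0$, every $v=\sum_i\psi_i[\phi_i]$ with $\phi_i\in V_{aux}^{(i)}$ satisfies*

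$$\sum_i\|\phi_i\|_{s_i}^2\le C|v|_a^2 .$$

*Proof.* Each of the sets $\Omega_j$, $\Omega_j\cap D_\pm$ and $\Omega_j\cap D_0$ is empty or is a box $R$ containing an active cell, up to its boundary. On such a box, $\int_R\phi^2\le C\int_R(|\nabla\phi|^2+\omega\phi^2)$. Multiplying by $1$, $\eta$ and $\sigma$ respectively, adding, and using (2.2), we obtain

$$\int_{\Omega_j}\rho\,\phi^2\le C\|\phi\|_{s_j}^2\qquad\forall\phi\in V_{aux}^{(j)}.\tag{3.3}$$

Fix $j$ and write $\phi=\phi_j$. Let $z\in V_h$ agree with $\phi$ at the nodes of the open cube $\Omega_j$ and vanish at all other nodes. By (3.3), $|z|_a\le C\|\phi\|_{s_j}$. We have $Q_iz=z$ if $\Omega_j\subset U_i$, and $Q_iz=0$ otherwise. Thus (2.5) gives

$$a_j(v,z)=s_j(\phi,z).\tag{3.4}$$

Let $K$ be an active cell of $\Omega_j$. Let $t$ be the value of $\phi$ at one of its vertices, and let $o$ be the oscillation of $\phi$ on $K$. Let $\xi=\mathbf 1_Y$, where $Y$ is the set of nodes in $\Omega_j$. On $K$ we have $|\phi-t|\le o$ and $|z-t\xi|\le o$.

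At least one vertex of $K$ lies in $Y$, so (2.1) gives $\int_K\omega\xi\ge c_0:=2^{-d}/(d+1)!$. Hence, with an absolute constant $C_0$,

$$\int_K\omega\phi z\ge\tfrac12c_0t^2-C_0o^2,\qquad\int_K\omega\phi^2\le C_0(t^2+o^2),\qquad o^2\le C_0\int_K|\nabla\phi|^2 .$$

It follows that there are absolute constants $C_1$ and $C_2\ge1$ with

$$\int_K\omega\phi^2\le C_1\int_K\omega\phi z+C_2\int_K|\nabla\phi|^2 .$$

Multiply by the value of $\rho$ on $K$ and sum over the active cells. If $\Lambda\ge\Lambda_0:=2C_2$, then (2.2) and (3.4) yield

$$\|\phi\|_{s_j}^2\le2C_1a_j(v,z)\le C|v|_{a_j}\|\phi\|_{s_j}.$$

Cancel $\|\phi\|_{s_j}$, square, and sum over $j$. ∎

Next, no selected eigenfunction is concentrated on the bridge $D_0$.

**Lemma 3.2.** *If $i\in I_+$ and $\phi\in V_{aux}^{(i)}$, then $|\phi|\le C\eta^{-1/2}\|\phi\|_{s_i}$ on $D_0\cap\bar\Omega_i$.*

*Proof.* Since $\dim V_{aux}^{(i)}\le(m+1)^d$, it suffices to treat an eigenfunction with $\|\phi\|_{s_i}=1$ and $\lambda\in(1,\infty]$. By (3.3), $|\phi|\le C$ on $\bar\Omega_i$, and $|\phi|\le C\eta^{-1/2}$ on $D_+\cap\bar\Omega_i$.

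Let $w\in V_h(\bar\Omega_i)$ agree with $\phi$ at the nodes on $\{0\}\times F$ and vanish at the others. On $R=D_0\cap\bar\Omega_i$ we have $|\phi-w|\le C\eta^{-1/2}$. Since $w=0$ on $\{y_1=1\}$ and $\omega\le\frac32$, we also have $\int_R\omega w^2\le\frac34\int_R|\nabla w|^2$. On the rest of the support of $w$ in $\Omega_i$, the coefficient is 1. The equation $a_i(\phi,w)-\lambda^{-1}s_i(\phi,w)=0$ therefore implies

$$c\,\sigma\|w\|_\infty^2\le\frac\sigma4\int_R|\nabla w|^2\le C(\sigma\eta^{-1/2}+1)\|w\|_\infty .$$

As $\sigma\ge\sqrt\eta$, this gives $\|w\|_\infty\le C\eta^{-1/2}$. ∎

### 3.2. A test function on the patch boundary

Let $U=\bigcap_{i\in I_-}U_i$. Let $Z$ be the set of nodes in the relative interior of the face $\{y_1=km\}$ of this box. They are interior nodes of $\Omega$ by (3.1). Put $z=\mathbf 1_Z$. Then $z=0$ on $D$, and $|z|_a^2\le Ck^{d-1}$.

**Lemma 3.3.** *There is a number $\beta$ with $c\min\{1,p/k\}\le\beta\le1$ such that, on $D$,*

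$$Q_iz=0\quad(i\in I_+),\qquad|Q_iz+\beta|\le C/\sigma\quad(i\in I_-).$$

*Proof.* For $i\in I_+$ we have $Z\subset U_i$, so $Q_iz=z$, which vanishes on $D$.

Let $i\in I_-$ and $w_i=z-Q_iz$. Then $0\le w_i\le1$, and $w_i$ is harmonic in $U_i$. Test harmonicity with the function whose nodal values are $w_i-\min_Dw_i$ on $D$ and 0 elsewhere. This gives $\sigma\int_D|\nabla w_i|^2\le C\operatorname{osc}_Dw_i$, and hence

$$\operatorname{osc}_Dw_i\le C/\sigma.\tag{3.5}$$

We identify a mean value of $w_i$ on $D$ by Green's reciprocity. Let $a^0$ and $w_i^0$ be the analogues of $a$ and $w_i$ for $\rho\equiv1$. Let $e_i\in V_k^{(i)}$ equal 1 on $D$ and be $a^0$-harmonic at the other nodes of $U_i$. Since $\nabla e_i=0$ on $D$, we have $a(e_i,\cdot)=a^0(e_i,\cdot)$. By the maximum principle,

$$a^0(e_i,v)=\sum_{x\in D}\mu_i(x)\,v(x)\qquad\forall v\in V_k^{(i)},$$

with nodal weights $\mu_i\ge0$ that are not all zero. Taking $v=w_i-w_i^0$ gives

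$$\sum_{x\in D}\mu_i(x)(w_i-w_i^0)(x)=a(e_i,w_i)-a^0(e_i,w_i^0)=0 .$$

So $w_i$ and $w_i^0$ have the same $\mu_i$-weighted mean on $D$, which we call $\beta$.

The reflection $y_2\mapsto-y_2$ preserves $D$, $Z$ and the standard stencil, and exchanges the two patches. Thus $\beta$ is the same for both $i\in I_-$. By (3.5), $|Q_iz+\beta|\le C/\sigma$ on $D$.

It remains to bound $\beta$ from below. Write $U=\prod_r(t_r,t_r+R_r)$ in the coordinates $y$. Since $k\le n-2$ and $m>2l$, we have $km\le R_r\le3km$. Moreover, $D$ has distance at least $km/4$ from the faces normal to $y_r$ for $r\ge2$, and at least $\min\{p,k\}m/2$ from the face $\{y_1=t_1\}$. Define $\alpha>0$ and $g$ by

$$\cosh\alpha-1=\sum_{r\ge2}\Big(1-\cos\frac\pi{R_r}\Big),\qquad g(y)=\frac{\sinh\alpha(y_1-t_1)}{\sinh\alpha R_1}\prod_{r\ge2}\sin\frac{\pi(y_r-t_r)}{R_r}.$$

Then $g$ is harmonic for the standard stencil, and $g\le w_i^0$ at the nodes of $\partial U$. Also $\alpha^2\le\sum_{r\ge2}\pi^2/R_r^2$, so $\alpha R_1\le C$. The maximum principle gives $\beta\ge\min_Dg\ge c\min\{1,p/k\}$. ∎

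### 3.3. Condition number lower bound

The potential drop across the bridge is measured by

$$J(v)=\int_F\big(v(0,\cdot)-v(1,\cdot)\big).$$

**Lemma 3.4.** *If $\Lambda\ge\Lambda_0$, every $v\in V_0^{k,\psi}$ satisfies*

$$|J(v)|\le C\Big(\frac{k^{d/2}}{\beta\sigma}+\frac1{\sqrt\eta}\Big)|v|_a .$$

*Proof.* Write $v=\sum_i\psi_i[\phi_i]$, and put $q=\sum_{i\in I_-}s_i(\phi_i,1)$. By (2.5),

$$a(v,z)=-\beta q+\sum_{i\in I_-}s_i(\phi_i,Q_iz+\beta)+\sum_{i\notin I_-}s_i(\phi_i,Q_iz).$$

By (2.4), Lemma 3.3 and $\sigma\ge\sqrt\eta$, the second argument of each $s_i$ has $s_i$-seminorm at most $C$. At most $Ck^d$ patches meet the support of $z$, and $Q_iz=0$ for the others. The Cauchy–Schwarz inequality and Lemma 3.1 give

$$\beta|q|\le Ck^{d/2}|v|_a.\tag{3.6}$$

Now let $u=\mathbf 1_Y$, where $Y$ is the set of nodes of $D_-$. For $i\in I_-\cup I_+$ we have $Q_iu=u$, so

$$a(v,u)=q+\sum_{i\in I_-}s_i(\phi_i,u-1)+\sum_{i\in I_+}s_i(\phi_i,u)+\sum_{i\notin I_-\cup I_+}s_i(\phi_i,Q_iu).$$

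We bound the three sums in turn.

* Since $u=1$ on $D_-$, each term of the first is at most $C\|\phi_i\|_{s_i}$ in modulus.
* Since $u=0$ on $D_+$, Lemma 3.2 bounds each term of the second by $C(1+\sigma\eta^{-1/2})\|\phi_i\|_{s_i}$.
* The third has at most $Ck^d$ nonzero terms, each bounded by $C\|\phi_i\|_{s_i}$ by (2.4).

With Lemma 3.1 and (3.6), we get

$$|a(v,u)|\le C\big(\beta^{-1}k^{d/2}+\sigma\eta^{-1/2}\big)|v|_a .$$

On the other hand, $u=1-y_1$ on $D_0$, and $\nabla u=0$ on $D_\pm$. Hence $|a(v,u)-\sigma J(v)|\le C|v|_a$. Dividing by $\sigma$ proves the lemma. ∎

**Theorem 3.5.** *Let $n$ be even, let $\Lambda\ge\Lambda_0$, and assume (3.1). For the coefficient (3.2),*

$$\kappa(B_{k,\psi}^{-1}A_h)\ge c\,\min\Big\{\min\Big(1,\frac pk\Big)^2\frac\sigma{k^d},\ \frac\eta\sigma\Big\},$$

*where $c>0$ depends only on $m$.*

*Proof.* The function $u$ of the last proof has $J(u)=2l$ and $|u|_a^2\le C\sigma$. Consider any decomposition $u=u_0+\sum_ju_j$ with $u_0\in V_0^{k,\psi}$ and $u_j\in V_h(\Omega_j')$.

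Each $\Omega_j'$ lies in $\{y_2<l\}$ or in $\{y_2>-l\}$. So $u_j$ vanishes at one end of $D_-$ and at one end of $D_+$, which gives $|J(u_j)|\le C\eta^{-1/2}|u_j|_a$. At most $C$ of these numbers are nonzero. By Lemma 3.4,

$$2l\le C\Big(\frac{k^{d/2}}{\beta\sigma}+\frac1{\sqrt\eta}\Big)\Big(|u_0|_a^2+\sum_j|u_j|_a^2\Big)^{1/2}.$$

Thus $\|u\|_\psi^2\ge c\min\{\beta^2\sigma^2k^{-d},\eta\}$. Apply (2.6) and the lower bound for $\beta$. ∎

**Corollary 3.6.** *Let $n$ be even and $\Lambda\ge\Lambda_0$.*

*(a) For $p=1$ and $\sigma=\sqrt\eta$, we have $\kappa_\psi\ge ck^{-d-2}\sqrt\eta$ for every $1\le k\le n-2$.*

*(b) If $k<n/2$ and $k^d\le\eta$, the choice $p=n/2$, $\sigma=\sqrt{\eta k^d}$ gives $\kappa_\psi\ge c\sqrt{\eta/k^d}$.*

By (b), in the range $k<n/2$ a uniform bound on $\kappa_\psi$ requires patches containing a number of subdomains at least proportional to the contrast.

*Remark 3.7.* The Friedrichs inequality gives $C_p\le C\eta n^2$. Take $k=n-2$ and $\eta=k^{2d+6}$, with $m$ and $\Lambda$ fixed. The right side of (1.1) stays bounded as $n\to\infty$, whereas (a) gives $\kappa_\psi\ge ck$. Hence (1.1) does not extend to $B_{k,\psi}^{-1}$.

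## 4. Condition number estimates under a cut-off assumption

### 4.1. The assumption and preliminary lemmas

**Assumption 1.** *There is $\gamma\ge1$ such that, for every $i$ and every $v\in V_h$, some $v'\in V_k^{(i)}$ satisfies*

$$|v'|_a^2+\|v-v'\|_{s_i}^2\le\gamma|v|_a^2 .$$

In this section constants may depend on $n$, $m$, $\Lambda$ and $\gamma$, but not otherwise on $\rho$. Since $\rho\ge1$, we have $\|v\|_\infty\le C|v|_a$ on $V_h$.

The choice $v'=0$ shows that the global Friedrichs inequality of [1, Assumption 3] implies Assumption 1, with $\gamma\lesssim\Lambda+C_p$. Our assumption also allows floating inclusions. The idea that patches should contain such inclusions appears in [11].

**Lemma 4.1.** *Let $\rho\le\check C$ outside a union of closed simplices. Suppose that each connected component of this union either*

*(i) lies in $U_i$ for every $\Omega_i$ that it meets, or*

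*(ii) touches $\partial\Omega$, and the values of $\rho$ on it differ by at most a factor $\check C$.*

*Then Assumption 1 holds with $\gamma$ depending only on $n$, $m$ and $\check C$.*

*Proof.* Let $v'$ agree with $v$ at the nodes of the components of type (i) that meet $\Omega_i$, and vanish at all other nodes. On each component, either $v'=v$ or $v'=0$. The simplices outside the components contribute at most $C\check C\|v\|_\infty^2$ to the two terms. On a component of type (ii), $\int\rho v^2\le C\check C\int\rho|\nabla v|^2$. Here $C$ depends only on $n$ and $m$. ∎

In particular, (3.2) satisfies Assumption 1 for every $k\ge1$, with $\gamma=\gamma_0(n,m)$. Lemma 4.1 also covers the test problem $Model_2$ of [1], and $Model_3$ when $k\ge n/4$.

**Lemma 4.2.** *Let $V$ be $V_h$ or $V_k^{(i)}$, and let $\mathcal P$ be a seminorm on $V$. If $\mathcal P(\mathbf 1_Y)\le L|\mathbf 1_Y|_a$ whenever $\mathbf 1_Y\in V$, then $\mathcal P(u)\le CL|u|_a$ for all $u\in V$.*

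*Proof.* Decompose the positive and negative nodal values of $u$ into level sets. This gives $u=\sum_jt_j\mathbf 1_{Y_j}$, with at most $\dim V$ terms, all in $V$. Along any edge, the increments of the terms have the same sign. So (2.3) gives $\sum_jt_j^2|\mathbf 1_{Y_j}|_a^2\le|u|_a^2$. Apply the Cauchy–Schwarz inequality. ∎

We use two facts from linear algebra. The first is due to Stewart [12] and Todd [13], and was applied to finite elements by Vavasis [14]:

> If $M$ is a real matrix of full column rank, then $(M^T\Delta M)^{-1}M^T\Delta$ is bounded uniformly over all positive definite diagonal matrices $\Delta$.

Given $w_j,w_j'\in V_h(\bar\Omega_j)$, let $z\in V_h$ solve

$$\hat a(z,v)=\sum_j\big(a_j(w_j,v)+s_j(w_j',v)\big)\qquad\forall v\in V_h.\tag{4.1}$$

Then $z$ minimizes $\sum_j(|z-w_j|_{a_j}^2+\|z-w_j'\|_{s_j}^2)$. This is a least squares problem in which $\rho$ enters only through diagonal weights. Therefore

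$$\|z\|_\infty\le C\sum_j\big(\|w_j\|_\infty+\|w_j'\|_\infty\big).\tag{4.2}$$

The same argument applies on one subdomain. It shows that the operator $N_i$ on $V_h(\bar\Omega_i)$ defined by $\hat a_i(N_iw,v)=a_i(w,v)$ has norm at most $C$ for $\|\cdot\|_\infty$. This operator is $\hat a_i$-symmetric, with eigenvalues $1/(1+\lambda)\in[0,1]$.

The second fact concerns a diagonalizable operator $T$ with eigenvalues $\nu_1,\dots,\nu_r\in[0,1]$, and a function $f\in C^\infty[0,1]$. Newton's interpolation formula $f(T)=\sum_jf[\nu_1,\dots,\nu_j]\prod_{i<j}(T-\nu_i)$ gives, in any operator norm,

$$\|f(T)\|\le r\,\|f\|_{C^r}(1+\|T\|)^r.\tag{4.3}$$

**Lemma 4.3.** *For each $\chi\in V_h(\bar\Omega_i)$ there is $\phi\in V_{aux}^{(i)}$ such that*

$$|s_i(\chi-\phi,v)|\le C\,\|\rho\nabla\chi\|_{L^\infty(\Omega_i)}\|v\|_\infty\qquad\forall v\in V_h(\bar\Omega_i).$$

*Proof.* Fix a smooth $f_0$ that equals 1 near 0 and vanishes on $[1/(1+\Lambda),1]$. Then $\phi=f_0(N_i)\chi$ belongs to $V_{aux}^{(i)}$. The function $f(\nu)=(1-\nu)(1-f_0(\nu))/\nu$ is smooth, and

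$$s_i(\chi-\phi,v)=\hat a_i\big((I-N_i)(\chi-\phi),v\big)=a_i\big(\chi,f(N_i)v\big).$$

Now use (4.3). ∎

### 4.2. Condition number estimate of $B_{k,\psi}^{-1}A_h$

The main step is to show that solutions with bounded nodal loads have uniformly bounded decompositions. We use a maximal-volume selection (cf. [15]) and standard properties of electrical networks (cf. [16]).

**Lemma 4.4.** *Let Assumption 1 hold. If $u\in V_h$ satisfies $|a(u,w)|\le\|w\|_\infty$ for all $w\in V_h$, then $\|u\|_\psi\le C$.*

*Proof.* Let $t\in(0,1)$ be a parameter, to be fixed at the end. Until then the constants do not depend on $t$.

For an interior node $y$, define $G(\cdot,y)\in V_h$ by $a(G(\cdot,y),w)=w(y)$, and put $G_i(\cdot,y)=Q_iG(\cdot,y)$. By the maximum principle, $G_i\ge0$ and $0\le G(x,y)\le G(y,y)$. For an interior node $x$, let $W(x)$ be the largest value of $\rho\omega$ on a simplex with vertex $x$. Choose $i(x)$ so that a maximizing simplex lies in $\bar\Omega_{i(x)}$.

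*Step 1: interpolation nodes.* Choose a set $X$ of interior nodes that maximizes

$$\det\big(G(x,y)\big)_{x,y\in X}\ \prod_{x\in X}t^2W(x),$$

where the empty set has value 1. For $x\notin Y$, adding $x$ to $Y$ multiplies the Gram determinant by

$$G^Y(x)=\max\{w(x)^2:\ w\in V_h,\ w|_Y=0,\ |w|_a\le1\}\le G(x,x).$$

By maximality,

$$t^2W(x)\,G^{X\setminus\{x\}}(x)\ge1\quad(x\in X),\qquad t^2W(x)\,G^X(x)\le1\quad(x\notin X).\tag{4.4}$$

The second inequality implies

$$\|w\|_s^2\le C\sum_xW(x)w(x)^2\le Ct^{-2}|w|_a^2\qquad\text{if }w|_X=0.\tag{4.5}$$

Let $x\in X$ and $i=i(x)$. For $v$ and $v'$ as in Assumption 1,

$$|v(x)|\le G_i(x,x)^{1/2}|v'|_a+CW(x)^{-1/2}\|v-v'\|_{s_i}.$$

Hence $G(x,x)\le\gamma\,(G_i(x,x)+C/W(x))$. By (4.4), $1/W(x)\le t^2G(x,x)$. So for $t$ small enough,

$$G_{i(x)}(x,x)\ge\frac{G(x,x)}{2\gamma}\ge\frac1{2\gamma t^2W(x)}\qquad(x\in X).\tag{4.6}$$

For $y\in X$, let $\xi_y\in V_h$ have least energy subject to $\xi_y(x)=\delta_{xy}$ for $x\in X$. Then $0\le\xi_y\le1$, and $|\xi_y|_a^2\le t^2W(y)$ by (4.4). These functions span the same space as the $G(\cdot,y)$ with $y\in X$.

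*Step 2: approximate point sources.* Fix $x\in X$ and put $i=i(x)$. We construct $\phi_x\in V_{aux}^{(i)}$ such that, for all $w\in V_h$ and $y\in X$,

$$|s_i(\phi_x,w)|\le C\|w\|_\infty,\qquad|s_i(\phi_x,Q_i\xi_y)-(Q_i\xi_y)(x)|\le Ct.\tag{4.7}$$

Let $e\in V_k^{(i)}$ have least energy subject to $e(x)=1$ and $e=0$ on $X\setminus\{x\}$. Then $0\le e\le1$. The nodewise minimum of $\xi_x$ and $G_i(\cdot,x)/G_i(x,x)$ is admissible. By (2.3), its energy is at most the sum of their energies. With (4.6), this gives $|e|_a^2\le(1+2\gamma)t^2W(x)$.

For $0\le r<1$, the function $\mathbf 1_{\{e>r\}}$ is also admissible, so $a(e,\mathbf 1_{\{e>r\}})=|e|_a^2$. In the expansion (2.3) of the left side, all terms are nonnegative. Every axis-parallel edge along which $e$ varies occurs for some $r$. Hence

$$\rho\,|\nabla e|\le Ct^2W(x)\quad\text{in }\Omega.\tag{4.8}$$

Let $\chi$ have the nodal values $\max\{e-1+t,0\}/t$. Then $0\le\chi\le1$ and $\chi(x)=1$, so

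$$s_i(\chi,1)\ge cW(x),\qquad\rho\,|\nabla\chi|\le CtW(x).$$

Take $\phi$ from Lemma 4.3, and put $\phi_x=\phi/s_i(\chi,1)$. We obtain

$$\Big|s_i(\phi_x,w)-\frac{s_i(\chi,w)}{s_i(\chi,1)}\Big|\le Ct\|w\|_\infty,\tag{4.9}$$

which proves the first part of (4.7).

Now take $w=Q_i\xi_y$. By (2.4), $|w|\le1$. Both $w$ and $e$ are harmonic at the nodes of $U_i\setminus X$. The inequality $|w-w(x)|\le2(1-e)$ holds at all other nodes, and hence everywhere by the maximum principle.

On a simplex $\tau$ where $\chi\not\equiv0$, (4.8) gives $1-e\le t+Ct^2W(x)/\rho_\tau$. Thus

$$|s_i(\chi,w-w(x))|\le2s_i(\chi,1-e)\le Ct\,s_i(\chi,1).$$

With (4.9), this proves the second part of (4.7).

*Step 3: coarse interpolation.* Put $g_x=\psi_{i(x)}[\phi_x]\in V_0^{k,\psi}$. By (2.5) and (4.7), $|g_x|_a\le C$ and

$$K_{xy}:=a(g_x,\xi_y)=\delta_{xy}-P_{xy}+O(t),\qquad P_{xy}:=(\xi_y-Q_{i(x)}\xi_y)(x).$$

By (2.4), the matrix $P$ is nonnegative. The function $f=\sum_{y\in X}G(\cdot,y)/G(y,y)$ satisfies $0\le f\le|X|$ and $f=\sum_{y\in X}f(y)\xi_y$. By (4.6),

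$$f(x)-\sum_{y\in X}P_{xy}f(y)=(Q_{i(x)}f)(x)=\sum_{y\in X}\frac{G_{i(x)}(x,y)}{G(y,y)}\ge\frac1{2\gamma}\qquad(x\in X).$$

Multiplying by $P^j$ and summing shows that the row sums of $\sum_{j\ge0}P^j$ are at most $2\gamma|X|$. Thus $\|(I-P)^{-1}\|_\infty\le2\gamma\dim V_h$. We now fix $t$, independently of $\rho$, so small that $K$ is invertible and $\|K^{-1}\|_\infty\le C$.

Since $|a(u,\xi_y)|\le1$, there are coefficients $|\alpha_x|\le C$ for which $v=\sum_x\alpha_xg_x$ satisfies $a(u-v,\xi_y)=0$ for all $y\in X$. This means that $u-v$ vanishes on $X$. If $X$ is empty, take $v=0$.

We have $|v|_a\le C$. Also $|u|_a\le C$, because $|u|_a^2\le\|u\|_\infty\le C|u|_a$. Now (4.5) and (2.7) prove the lemma. ∎

Define

$$\Gamma(\rho)=\max_\tau\,\min\Big\{\rho_\tau,\frac\eta{\rho_\tau}\Big\}.$$

Then $\Gamma(\rho)\le\sqrt\eta$, and $\Gamma(\rho)=1$ if $\rho$ takes at most two values.

**Theorem 4.5.** *Under Assumption 1,*

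$$\kappa(B_{k,\psi}^{-1}A_h)\le C\,\Gamma(\rho)\le C\sqrt\eta,$$

*where $C$ depends only on $n$, $m$, $\Lambda$ and $\gamma$.*

*Proof.* Let $u=\mathbf 1_Y\ne0$, and let $\delta$ be the largest value of $\rho$ on a simplex where $\nabla u\ne0$. Then $|u|_a^2\ge c\delta$ and $|a(u,w)|\le C\delta\|w\|_\infty$. Lemma 4.4 gives $\|u\|_\psi^2\le C\delta^2$, while (2.7) with $v=0$ gives $\|u\|_\psi^2\le C\eta$. Therefore

$$\|u\|_\psi^2\le C\min\{\delta,\eta/\delta\}\,|u|_a^2 .$$

Lemma 4.2 and (2.6) finish the proof. ∎

Together with Corollary 3.6(a) and Lemma 4.1, this determines the worst case.

**Corollary 4.6.** *Let $n$ be even, $1\le k\le n-2$, $\Lambda\ge\Lambda_0$ and $\gamma\ge\gamma_0(n,m)$. There are $c,C>0$, independent of $\eta$, such that*

$$c\sqrt\eta\le\sup_\rho\,\kappa(B_{k,\psi}^{-1}A_h)\le C\sqrt\eta .$$

*The supremum is over all coefficients of contrast $\eta$ that satisfy Assumption 1 with constant $\gamma$.*

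The finer bound $C\,\Gamma(\rho)$ is attained as well. For the coefficient (3.2) on a fixed mesh, Theorems 3.5 and 4.5 show that $\kappa_\psi$ has the exact order $\Gamma(\rho)=\eta/\sigma$, for every $\sigma\in[\sqrt\eta,\eta]$.

### 4.3. Two penalized preconditioners

We finally show that the factor $\sqrt\eta$ comes from dropping the penalty, and that it can be removed without losing sparsity. Localization by a zeroth order term, as in $b_{\hat\psi}$, was used in [11].

**Theorem 4.7.** *Let Assumption 1 hold. Then $\kappa_{\hat\psi}\le C$, where $C$ depends only on $n$, $m$, $\Lambda$ and $\gamma$. If, for some $g\in(0,1)$, no local eigenvalue lies in $(\Lambda-g,\Lambda)$, then also $\kappa_{\bar\psi}\le C$, with $C$ depending in addition on $g$.*

*Proof.* Let $\zeta\in\{\hat\psi,\bar\psi\}$. By (2.2), $(1+\Lambda)^{-1}\hat a\le b_\zeta\le\hat a$ as quadratic forms. Define $Z_iu\in V_h$ by

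$$b_\zeta(Z_iu,v)=s_i(\pi_iu,v)\qquad\forall v\in V_h .$$

Then $\|Z_iu\|_{\hat a}\le C\|u\|_{s_i}$. Also, $b_\zeta(u-\sum_iZ_iu,v)$ equals $a(u,v)$ for $\bar\psi$, and $a(u,v)+\sum_is_i(u-\pi_iu,v)$ for $\hat\psi$. By (2.2),

$$\Big\|u-\sum_iZ_iu\Big\|_{\hat a}\le C|u|_a .$$

The $b_\zeta$-orthogonal projection of $Z_iu$ onto $V_k^{(i)}$ is the coarse function $\zeta_i[\pi_iu]$. By Lemma 2.1 with $v=\sum_i\zeta_i[\pi_iu]$, it therefore suffices to prove

$$\operatorname{dist}_{\hat a}\big(Z_iu,V_k^{(i)}\big)\le C|u|_a.\tag{4.10}$$

Assumption 1 and the bound on $Z_i$ reduce (4.10) to $u\in V_k^{(i)}$. Lemma 4.2 reduces it further to $u=\mathbf 1_Y$ with $\emptyset\ne Y\subset U_i$.

Let $w^\circ$ denote $w$ with its nodal values on $Y$ replaced by 0. On $V_h$ introduce the norm

$$\|w\|_*=\|w\|_\infty+\|w^\circ\|_{\hat a}/|u|_a ,$$

and define it on $V_h(\bar\Omega_j)$ in the same way, with $\hat a_j$. Note that $\|u\|_*=1$. We claim that the solution of (4.1) satisfies

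$$\|z\|_*\le C\sum_j\big(\|w_j\|_*+\|w_j'\|_*\big).\tag{4.11}$$

To see this, test (4.1) with $z^\circ$, and split each of $z$, $w_j$ and $w_j'$ as $w^\circ+(w-w^\circ)$. A term pairing $w-w^\circ$ with $z^\circ$ involves only simplices with vertices both in and outside $Y$. On these, $\rho_\tau\le d!\,|u|_a^2$. Such a term is thus at most $C\|w\|_\infty|u|_a\|z^\circ\|_{\hat a}$ in modulus. The Cauchy–Schwarz inequality for the remaining terms, together with (4.2), gives (4.11). The same argument on one subdomain gives $\|N_j\|_*\le C$.

For $\zeta=\hat\psi$, let $z\in V_h$ solve $\hat a(z,v)=s_i(u,v)$ for all $v$. Then $\|z\|_*\le C$ by (4.11), and $\|Z_iu-z\|_{\hat a}\le C|u|_a$ by (2.2). Since $z-z^\circ\in V_k^{(i)}$, (4.10) follows.

For $\zeta=\bar\psi$, the gap allows us to write $\pi_j=f(N_j)$, with a smooth $f$ depending only on $\Lambda$ and $g$. So $\|\pi_j\|_*\le C$ by (4.3). Define $T$ on $V_h$ by $\hat a(Tw,v)=b_{\bar\psi}(w,v)$. By (4.11), $\|T\|_*\le C$ and $\|TZ_iu\|_*\le C$.

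The operator $T$ is $\hat a$-symmetric with spectrum in $[(1+\Lambda)^{-1},1]$, so (4.3) gives $\|T^{-1}\|_*\le C$. Hence $\|Z_iu\|_*\le C$, which again implies (4.10). ∎

If $\rho$ is constant on each subdomain, the local eigenvalues do not depend on $\rho$, and the gap condition holds automatically. For our inclusion, the ranking of the two preconditioners observed in [1] is reversed.

**Corollary 4.8.** *Fix the mesh, $l$, $k$ and $p$ as in section 3. Take the coefficient (3.2) with $\sigma=\sqrt\eta$, and let $\eta\to\infty$. For every $\Lambda\ge\Lambda_0$, $\kappa_\psi$ has the exact order $\sqrt\eta$ and $\kappa_{\hat\psi}$ is bounded. For all but finitely many such $\Lambda$, $\kappa_{\bar\psi}$ is bounded too.*

*Proof.* Only the last statement remains. The ordered eigenvalues of each $N_j$ are bounded semialgebraic functions of $\sigma$, so they converge as $\sigma\to\infty$. If $1/(1+\Lambda)$ is not one of the finitely many limits, the gap condition holds with a fixed $g$ for all large $\eta$. For the remaining $\eta$, Lemma 2.1 gives $\kappa_{\bar\psi}\le C\eta$. ∎

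## 5. Conclusion

Dropping the penalty leaves the global coarse space unchanged, but it changes the behavior of the localized one. For even $n$ and $\Lambda\ge\Lambda_0$, an inclusion of $6l$ cells makes the condition number grow like $\sqrt\eta$, for every amount of oversampling short of the global construction. On a fixed mesh, this is the worst growth possible under Assumption 1. In that setting, adding the weighted mass matrix to the patch problems restores independence of the contrast and keeps them sparse.

We have not optimized the powers of $k$ or the value of $\Lambda_0$, and we have not tracked the mesh dependence of the upper bounds. The analysis of $B_{k,\psi}^{-1}$ relies on the maximum principle, so the corresponding question for the plane wave least squares systems of [1] remains open.
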